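# Conjugate Gradient Is Nearly Optimal Among Deterministic Linear Protocols for Noiseless Over-the-Air Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an OFDM symbol carries only $k$ of the $d$ model coordinates, the parameter server must choose what to request. We ask whether a deterministic rule, such as age-based selection, can save symbols over sending whole gradients. We consider quadratic losses whose Hessian has eigenvalues in $[\mu,L]$ and diagonal entries at most $\ell$. Aggregation is noiseless, and the server may adaptively request any $k$ linear functionals of the loss per round. For large $d$, $\ell/\mu$ above a universal constant and $\varepsilon\le1/20$, the number of rounds a deterministic protocol needs for relative error $\varepsilon$ is, within a factor $O(\ln^2 d)$,

$$\frac dk\,\min\Big\{d,\ \sqrt{L/\mu}\,\ln\tfrac1\varepsilon,\ (d\ell/\mu)^{1/3}\ln^{2/3}\tfrac1\varepsilon\Big\}.$$

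Sending whole gradients and running conjugate gradient attains this bound. Random selection can be polynomially faster. At constant $\ell/\mu$ and $\varepsilon$ it needs $O(d)$ partial derivatives, while every deterministic method needs $\Omega(d^{4/3}/\ln^2d)$. This answers, in the partial-derivative model, the question of Sun and Ye on whether deterministic coordinate descent can match randomized coordinate descent on quadratics.

## I. Introduction

In federated learning (FL), devices train a shared model by exchanging updates with a parameter server (PS) [1]. Over-the-air aggregation lets all devices transmit at once, and an antenna array at the PS makes this possible without channel knowledge at the devices [2]. The remaining bottleneck is the model dimension, since one symbol carries $k\ll d$ real numbers. The coordinates to send can be chosen at random [3], or from their magnitudes and ages [4], [5].

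Elshazly and Arafa [6] combine edge-blind aggregation with AgeTop-$k$, a deterministic rule run at the PS. In their experiments it outperforms random selection on good channels. Their convergence bound sees the rule only through a compression constant, which leaves two questions open. Can any deterministic rule use fewer symbols than sending whole gradients? Can one match random selection?

The closest work on the second question is by Sun and Ye [7]. Randomized coordinate descent is fast when the diagonal of the Hessian is small compared with its largest eigenvalue [8]–[10]. Sun and Ye show that the cyclic order loses this advantage on quadratics, and ask whether every deterministic coordinate method must lose it. Two symmetrized orders were later ruled out [11]. These results concern particular algorithms.

Lower bounds for arbitrary algorithms are known when a query returns a whole gradient [12], [13]. Recent bounds treat function-value queries [14]–[16], and those of [16] hold on quadratics. They are stated in terms of global Lipschitz or smoothness constants and do not address the benefit of a small diagonal. A gap between deterministic and randomized methods is known for finite sums [17]. To our knowledge, no published result gives such a gap for coordinate queries on quadratics.

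In this paper, we answer both questions in the worst case, for noiseless aggregation and devices that send linear functionals of their losses. We determine the round complexity of deterministic protocols within $O(\ln^2d)$, jointly in the dimension, the bandwidth, the curvature parameters and the accuracy. The converse allows arbitrary linear measurements and unlimited computation at the PS. It therefore covers every deterministic selection rule, momentum scheme and linear sketch.

The classical proof reveals a chain of directions, each orthogonal to all earlier queries [12], [18]. That argument fails here, because the PS makes far more than $d$ queries and they can span the whole space. We instead draw each new direction at random and cancel its effect on earlier answers exactly, using a small high-rank change to the Hessian. The fluctuations of these changes form a matrix martingale, whose concentration keeps the loss convex.

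## II. System Model

### A. Federated Learning Model

Device $m\in[M]$ holds the loss $F_m(\theta)=\frac12\theta^\top A_m\theta-b_m^\top\theta$ on $\mathbb R^d$. The PS minimizes their average

$$F(\theta)=\tfrac12\theta^\top A\theta-b^\top\theta ,$$

whose minimizer is $\theta^\star$ and whose minimum is $F^\star$. The *relative error* of an output $\hat\theta$ is $(F(\hat\theta)-F^\star)/(F(0)-F^\star)$.

### B. Over-the-Air Communication Model

We use the uplink of [2], [6]. In each round, device $m$ packs a vector $v_m\in\mathbb R^k$ into $k/2$ subcarriers and scales it by $\alpha=\sqrt{\bar P}/\max_m\|v_m\|$. Antenna $n\in[N]$ receives the superposition $y_n$ through $\mathcal{CN}(0,\sigma_h^2)$ gains $h_{m,n}$, with $\mathcal{CN}(0,\sigma_z^2)$ noise. The PS knows the sums of the gains and forms

$$\frac1{\alpha NM\sigma_h^2}\sum_{n=1}^N\Big(\sum_{m=1}^Mh_{m,n}\Big)^{*}\odot y_n. \tag{1}$$

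As $N\to\infty$, this yields $\frac1M\sum_mv_m$ exactly. We call this limit *ideal aggregation*, and allow any $k\in[d]$ in it. The downlink is free.

Write $\langle Z,A\rangle=\operatorname{tr}(ZA)$ for symmetric matrices. In a *linear protocol*, the PS broadcasts $k$ pairs $(Z,z)$ per round, and device $m$ sends the values $\langle Z,A_m\rangle+z^\top b_m$. Under ideal aggregation the PS thus learns $k$ *measurements*

$$\langle Z,A\rangle+z^\top b. \tag{2}$$

The protocol is *deterministic* if its requests and its output are functions of the earlier measurements and the known problem parameters. These functions are arbitrary.

Gradient entries, directional derivatives, loss values and Hessian entries all have the form (2). In particular, AgeTop-$k$ with one full-gradient local step and fixed tie-breaking is a deterministic linear protocol. Our hard instances give all devices the same loss, so the scaling $\alpha$ reveals nothing beyond (2).

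## III. Convergence Analysis

### A. Preliminaries

**Assumption 1:** $\mu I\preceq A\preceq LI$, with $\mu>0$.

**Assumption 2:** $A_{ii}\le\ell$ for all $i$, where $\mu\le\ell\le L$.

**Definition:** Let $\kappa=\ell/\mu$, $K=L/\mu$, $\lambda=\ln(1/\varepsilon)$, and

$$\Phi=\min\big\{d,\ \sqrt K\,\lambda,\ (d\kappa)^{1/3}\lambda^{2/3}\big\}.$$

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a subspace $\mathcal H$, we write $\mathrm{Sym}(\mathcal H)$ for the symmetric matrices with range in $\mathcal H$. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use two published inequalities.

*Gaussian series* [19, Thm. 4.1.1]. If the $d_1\times d_2$ matrix $X$ is a linear function of a centered Gaussian vector, then

$$\mathbb E\|X\|\le\sqrt{2v\ln(d_1+d_2)},\qquad v=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}. \tag{3}$$

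*Matrix Freedman inequality* [20, Thm. 1.2]. If $X_i$ are symmetric $d\times d$ martingale differences with $\|X_i\|\le r$, then

$$\mathbb P\Big\{\exists j:\Big\|\sum_{i\le j}X_i\Big\|\ge t,\ \Big\|\sum_{i\le j}\mathbb E_{i-1}X_i^2\Big\|\le v\Big\}\le2d\exp\Big(\frac{-t^2}{2v+2rt/3}\Big). \tag{4}$$

We also use an elementary fact. If $G$ is a linear map into symmetric matrices and $\mathbb E\xi\xi^\top\preceq tI$, then for any orthonormal basis $(e_i)$,

$$\mathbb E\,G(\xi)^2\preceq t\sum_iG(e_i)^2. \tag{5}$$

This holds because, for each fixed $z$, $\|G(\xi)z\|^2$ is a nonnegative quadratic form in $\xi$.

### B. Convergence Rate

**Theorem 1.** *There are universal constants $c,C,d_0,\kappa_0$ such that the following holds under ideal aggregation, whenever $d\ge d_0$, $k\in[d]$, $\kappa_0\le\kappa\le K$ and $0<\varepsilon\le1/20$.*

*(a) Every deterministic linear protocol that attains relative error at most $\varepsilon$ on all losses satisfying Assumptions 1–2 needs, in the worst case, at least*

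$$c\,\frac dk\cdot\frac{\Phi}{\ln^2d}\quad\text{rounds.}$$

*This holds even if all devices have the same loss.*

*(b) Requesting whole gradients in round-robin order and running conjugate gradient attains this error in at most $C(d/k)\Phi$ rounds.*

Part (a) is the main result and is proved in Sections III-C to III-E. Part (b) follows from the classical treatment of outlying eigenvalues [21].

*Proof of (b).* One gradient costs $\lceil d/k\rceil$ rounds. The gradient at $0$ gives $b$, and each further gradient gives a product with $A$. Conjugate gradient terminates within $d$ products.

For $\Lambda\ge\mu$, at most $d\ell/\Lambda$ eigenvalues exceed $\Lambda$, since $\operatorname{tr}A\le d\ell$. Multiply the Chebyshev residual polynomial of $[\mu,\Lambda]$ by $1-t/\lambda_i$ for each such eigenvalue $\lambda_i$. These factors have modulus at most one on $[\mu,\Lambda]$. By the polynomial optimality of conjugate gradient, $d\ell/\Lambda+O(\lambda\sqrt{\Lambda/\mu})$ products suffice.

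For $\Lambda=L$ there are no outliers, which gives the second term of $\Phi$. If $\lambda\le d\kappa$, the choice $\Lambda=\mu(d\kappa/\lambda)^{2/3}$ gives the third term. Otherwise the third term exceeds $d$. ∎

For comparison, we record the rate of random selection. The noiseless case is known [8]–[10], and the usual proof also handles the combiner (1).

**Theorem 2.** *Let Assumptions 1–2 hold, and suppose one of the following.*

*(i) Aggregation is ideal. Put $\omega=0$.*

*(ii) $N$ is finite, $k$ is even, all devices have the same loss, and all gains and noise samples are independent. Put $\omega=\frac1N\big(1+\frac{k\sigma_z^2}{2\bar PM\sigma_h^2}\big)$.*

*Then an accelerated method that requests $k$ uniformly random gradient entries per round has expected relative error at most $\varepsilon$ after*

$$\Big\lceil(1+2\omega)\frac dk\sqrt{\kappa+\frac{kK}d}\,\ln\frac2\varepsilon\Big\rceil\quad\text{rounds.}$$

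*Proof.* Let $p=k/d$, $\nu=\ell+pL$ and $g=\nabla F(y)$. Let $\hat g$ be the received vector, padded with zeros.

In case (ii), the estimate (1) of a complex entry $t$ is unbiased, with variance $|t|^2/N+\sigma_z^2/(\alpha^2NM\sigma_h^2)$. These variances sum to $\omega\|v_m\|^2$. Errors on different subcarriers are independent, and a $2\times2$ principal block of $A$ has norm at most $2\ell$. Averaging also over the selected set gives, in both cases,

$$\mathbb E\hat g=pg,\qquad\mathbb E\|\hat g\|^2\le(1+\omega)p\|g\|^2,\qquad\mathbb E\hat g^\top A\hat g\le(1+2\omega)p\nu\|g\|^2.$$

Put $\beta=p\sqrt{\mu/\nu}/(1+2\omega)$. Start from $\theta=z=0$ and iterate

$$y=\frac{\theta+\beta z}{1+\beta},\qquad\theta^+=y-\frac{\hat g}{(1+2\omega)\nu},\qquad z^+=\bar z-\frac{\beta\hat g}{\mu p},$$

where $\bar z=(1-\beta)z+\beta y$. Let $\Psi=F(\theta)-F^\star+\frac\mu2\|z-\theta^\star\|^2$. The terms in $\|g\|^2$ have a nonpositive sum, so

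$$\mathbb E\Psi^+\le F(y)-F^\star+\tfrac\mu2\|\bar z-\theta^\star\|^2+(1-\beta)g^\top(\theta-y)+\beta g^\top(\theta^\star-y).$$

Strong convexity of $F$ and convexity of the squared norm bound the right side by $(1-\beta)\Psi$. Initially $\Psi\le2(F(0)-F^\star)$, and the claim follows. ∎

**Corollary 1.** *Let aggregation be ideal, $\kappa=\kappa_0$, $K=d^{2/3}$, $\varepsilon=1/20$, and let $d$ be large. The worst-case round count of every deterministic linear protocol exceeds that of Theorem 2 by a factor*

$$\Omega\big(\min\{d^{1/3},\sqrt{d/k}\}/\ln^2d\big).$$

*For $k=1$ the two counts are $\Omega(d^{4/3}/\ln^2d)$ and $O(d)$.*

*Proof.* Here $\Phi=\Theta(d^{1/3})$ and $\kappa+kK/d=O(1+kd^{-1/3})$. ∎

### C. Masking Low-Rank Changes

The first lemma replaces a matrix by a spread-out one with the same measurements. Its proof uses a determinant scaling, in the spirit of Lewis's change of density [22] and operator scaling [23].

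**Lemma 1.** *Let $\mathcal H\subseteq\mathbb R^d$ be a subspace, $\mathcal Z$ a space of symmetric matrices of dimension at most $n$, and $\rho>0$. There are a subspace $\mathcal H'\subseteq\mathcal H$ of codimension at most $n/\rho$ in $\mathcal H$, and matrices $Q_i,Q_i'\in\mathrm{Sym}(\mathcal H)$, $i\in[n]$, with*

$$\sum_iQ_i^2\preceq\rho I,\qquad\sum_iQ_i'^2\preceq\rho I,\qquad\Big\|\sum_it_iQ_i\Big\|_F\le\|t\|\quad\forall t\in\mathbb R^n, \tag{6}$$

*such that the map $\mathcal E(Y)=\sum_i\langle Q_i,Y\rangle Q_i'$ satisfies*

$$Y-\mathcal E(Y)\perp\mathcal Z\qquad\text{for all }Y\in\mathrm{Sym}(\mathcal H').$$

*Proof.* Work inside $\mathcal H$, and let $Z_1,\dots,Z_n$ span the compression of $\mathcal Z$ to $\mathcal H$. For $0\prec W\preceq I$, let $\tilde Z_i=W^{1/2}Z_iW^{1/2}$, and let $G$ be the Gram matrix of the $\tilde Z_i$. Fix $\delta>0$ and minimize

$$\varphi(W)=\ln\det(G+\delta I)-2\rho\ln\det W.$$

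A minimizer exists because $\varphi\to\infty$ as $\det W\to0$. At a minimizer, set

$$Q_i=\sum_j\big[(G+\delta I)^{-1/2}\big]_{ij}\tilde Z_j,\qquad Q_i'=W^{1/2}Q_iW^{1/2},\qquad S=\sum_iQ_i^2.$$

The Gram matrix of the $Q_i$ is $G(G+\delta I)^{-1}\preceq I$. This gives the last bound in (6), and also $\operatorname{tr}S\le n$.

Along the path $W^{1/2}(I+tX)W^{1/2}$, the derivative of $\varphi$ at $t=0$ is $2\operatorname{tr}(X(S-\rho I))$. Every $X\preceq0$ is a feasible direction, so $S\preceq\rho I$. Since $W\preceq I$, we also have $\sum_iQ_i'^2\preceq W^{1/2}SW^{1/2}\preceq\rho I$.

Let $\mathcal H'=\ker(I-W)$, and let $P$ be the orthogonal projector onto its complement. The direction $X=P$ is feasible too. Hence $\rho\operatorname{rank}P\le\operatorname{tr}(PS)\le n$.

For $Y\in\mathrm{Sym}(\mathcal H')$, put $y_i=\langle Z_i,Y\rangle=\langle\tilde Z_i,Y\rangle$. The measurements $\langle Z_i,\mathcal E(Y)\rangle$ form the vector $G(G+\delta I)^{-1}y$. It differs from $y$ by

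$$\delta(G+\delta I)^{-1}y=\delta(G+\delta I)^{-1/2}\big(\langle Q_i,Y\rangle\big)_i,$$

whose norm is at most $\sqrt\delta\,\|Y\|_F$. Finally, let $\delta\to0$ along a sequence on which $P$, $Q_i$ and $Q_i'$ converge. ∎

For $w\in\mathcal H'$ and an orthonormal basis $(e_i)$ of $\mathcal H'$, define

$$V(w)=\sum_i\mathcal E(we_i^\top+e_iw^\top)^2.$$

**Lemma 2.** *Let $\rho\ge1$, $d\ge2$ and $w\sim\mathcal N(0,\sigma^2P)$, where $P$ is the orthogonal projector onto a subspace of $\mathcal H'$. Then*

$$\mathbb E\,\mathcal E(ww^\top-\sigma^2P)^2\preceq2\sigma^4\rho I,\qquad\mathbb EV(w)\preceq4\sigma^2\rho I, \tag{7}$$

$$\mathbb E\|V(w)\|^{1/2}\le C\sigma\rho\sqrt{\ln d},\qquad\mathbb E\|\mathcal E(ww^\top-\sigma^2P)\|\le C\sigma^2\rho\ln d. \tag{8}$$

*Proof.* Suppose a random symmetric $Y$ satisfies $\mathbb E\langle Q,Y\rangle^2\le t\|Q\|_F^2$ for all symmetric $Q$. Then (5) and (6) give $\mathbb E\,\mathcal E(Y)^2\preceq t\rho I$. For $Y=ww^\top-\sigma^2P$ we may take $t=2\sigma^4$. For $Y=wy^\top+yw^\top$, with $y$ an independent standard Gaussian vector in $\mathcal H'$, we may take $t=4\sigma^2$. This proves (7).

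Let $\Omega$ be the block matrix whose $(j,i)$ block is $\mathcal E(e_je_i^\top+e_ie_j^\top)$. Then $\Omega=2\sum_l\bar Q_l\otimes Q_l'$, where $\bar Q_l$ is the compression of $Q_l$ to $\mathcal H'$. For matrices $X,X'$ of unit Frobenius norm, the Cauchy–Schwarz inequality gives

$$\sum_l\operatorname{tr}(X'^\top\bar Q_lXQ_l')\le\Big(\sum_l\|\bar Q_lX'\|_F^2\Big)^{1/2}\Big(\sum_l\|XQ_l'\|_F^2\Big)^{1/2}\le\rho.$$

Thus $\|\Omega\|\le2\rho$, an instance of Haagerup's inequality.

Let $\Xi=(w^\top\otimes I)\Omega$, with $w$ written in the basis $(e_i)$. This matrix has at most $d^2$ columns, and

$$\Xi\Xi^\top=V(w),\qquad\mathbb E\,\Xi^\top\Xi\preceq\sigma^2\Omega^\top\Omega\preceq4\sigma^2\rho^2I.$$

Now (3) and (7) give the first bound in (8).

For the second, let $w'$ be an independent copy of $w$. The vectors $y=(w+w')/\sqrt2$ and $y'=(w-w')/\sqrt2$ are again independent copies of $w$. By Jensen's inequality,

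$$\mathbb E\|\mathcal E(ww^\top-\sigma^2P)\|\le\mathbb E\|\mathcal E(ww^\top-w'w'^\top)\|=\mathbb E\|\mathcal E(yy'^\top+y'y^\top)\|.$$

Given $y$, the last matrix is a Gaussian series whose second moment is at most $\sigma^2V(y)$, by (5). Apply (3) and then the first bound in (8). ∎

The next lemma masks the coupling between the current end of the chain and its successor. The mask lives in a smaller subspace, so it does not disturb the chain already built.

**Lemma 3.** *In the setting of Lemma 1, let $B\in\mathrm{Sym}(\mathcal H)$ have eigenvalues in $[\frac12,\frac32]$ on $\mathcal H$, and let $0\ne u\in\mathcal H'$. Put*

$$x=B^\dagger u,\qquad s=u^\top x,\qquad V=V(u),\qquad\mathcal H^+=\mathcal H\cap x^\perp,$$

*where $B^\dagger$ is the pseudoinverse. There are a subspace $\mathcal K\subseteq\mathcal H^+$ and a linear map $\Gamma:\mathcal K\to\mathrm{Sym}(\mathcal H^+)$ with*

$$\dim\mathcal K\ge\dim\mathcal H'-2-72\|V\|/s,\qquad uw^\top+wu^\top-\Gamma(w)\perp\mathcal Z\quad\forall w\in\mathcal K.$$

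*Moreover, if $w\in\mathcal K$ is random and $\mathbb Eww^\top\preceq\sigma^2I$, then*

$$\mathbb E\,\Gamma(w)^2\preceq72\sigma^2\big(V+2\|V\|\,uu^\top/s\big). \tag{9}$$

*Proof.* We have $\|x\|^2\le2s$ and $\|u\|^2\le\frac32s$. So $\Pi=I-ux^\top/s$ has norm at most $3$, and it maps $\mathcal H$ into $\mathcal H^+$. For $y\in\mathcal H'$, let

$$G(y)=\mathcal E(uy^\top+yu^\top),\qquad f(y)=\Pi G(y)x/s\in\mathcal H^+.$$

Expanding with $I=\Pi+ux^\top/s$ gives

$$G(y)=\Pi G(y)\Pi^\top+uf(y)^\top+f(y)u^\top+\frac{x^\top G(y)x}{s^2}\,uu^\top. \tag{10}$$

The linear map $f$ satisfies $\|f\|_F^2\le9x^\top Vx/s^2\le18\|V\|/s$. At most $72\|V\|/s$ of its singular values therefore exceed $\frac12$. Hence there is a subspace $\mathcal Y\subseteq\mathcal H'$, of at least the stated dimension, on which

$$x^\top y=0,\qquad x^\top G(y)x=0,\qquad\|f(y)\|\le\|y\|/2.$$

The map $y\mapsto w=y-f(y)$ is injective on $\mathcal Y$, with $\|y\|\le2\|w\|$. Let $\mathcal K$ be its image, and set $\Gamma(w)=\Pi G(y)\Pi^\top$. By (10) and Lemma 1,

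$$uw^\top+wu^\top-\Gamma(w)=uy^\top+yu^\top-G(y)\perp\mathcal Z.$$

Since $\mathbb Eyy^\top\preceq4\sigma^2I$, (5) gives $\mathbb E\,\Gamma(w)^2\preceq36\sigma^2\Pi V\Pi^\top$. Finally,

$$\Pi V\Pi^\top\preceq2V+2(x^\top Vx)\,uu^\top/s^2\preceq2V+4\|V\|\,uu^\top/s.\qquad∎$$

### D. The Adversary

We now allow the measurements (2) to be chosen one at a time, which can only help the PS.

**Proposition 1.** *There are universal constants $a\in(0,1/24]$ and $d_0$ with the following property. Let $d\ge d_0$, let $T$ be even, and suppose*

$$80\ln^2d\le T\le d/20,\qquad6/d\le\sigma^2\le a/T,\qquad0<\gamma<1.$$

*For every deterministic algorithm taking at most $dT/(40\ln^2d)$ measurements, there is a pair $(A,b)$ with $A_{ii}=1$ for all $i$ and*

$$\tfrac12\min\{1,(1-\gamma)^2\sigma^2d/6\}\,I\preceq A\preceq48\sigma^2d\,I, \tag{11}$$

*on which the output has relative error at least $\gamma^T/4$.*

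*Proof.* Put $\rho=T/\ln^2d$ and $\zeta=\sigma^2\rho\ln d\le a/\ln d$. The constants $C$ below do not depend on $a$.

Append the measurement $\hat\theta^\top A\hat\theta$ to the algorithm. Split all measurements into $T/2$ consecutive batches of size at most $d/20$, and regard later batches as empty.

The adversary works in steps $j=1,\dots,T$. Step $j$ produces a vector $u_j$ and a matrix $A_j$, and batch $j$ is then answered using $A_j$ and $b=u_1$. Let $\mathcal Z_j$ be spanned by the diagonal matrices and the matrices $Z$ of all batches before batch $j$. Since $\rho\ge80$,

$$\dim\mathcal Z_j\le\rho d/20,\qquad\dim\mathcal Z_{j+1}-\dim\mathcal Z_j\le d/20.$$

*1) The state.* Start with $A_0=B_0^\circ=I$ and $\mathcal H_1=\mathbb R^d$. Step $j$ will choose $u_j\in\mathcal H_j$ and $E_j\in\mathrm{Sym}(\mathcal H_j)$, with

$$\sigma^2d/4\le\|u_j\|^2\le2\sigma^2d. \tag{12}$$

With $\delta_i=u_i-\gamma u_{i+1}$, define

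$$B_j=B_{j-1}^\circ-E_j,\qquad A_j=\sum_{i<j}\Big(1+\frac1{s_i}\Big)\delta_i\delta_i^\top+u_ju_j^\top+B_j,$$

$$D_j=\sum_{i<j}\frac{u_iu_i^\top}{s_i}+B_j.$$

The construction *stops* if $\|D_j-I\|>\frac12$. Otherwise it sets

$$x_j=B_j^\dagger u_j,\quad s_j=u_j^\top x_j,\quad B_j^\circ=B_j-\frac{u_ju_j^\top}{s_j},\quad\mathcal H_{j+1}=\mathcal H_j\cap x_j^\perp.$$

These definitions give

$$D_j=I-\sum_{i\le j}E_i. \tag{13}$$

We check by induction that they make sense. Suppose $B_j\in\mathrm{Sym}(\mathcal H_j)$ and

$$\mathbb R^d=\operatorname{span}(u_1)\oplus\dots\oplus\operatorname{span}(u_{j-1})\oplus\mathcal H_j. \tag{14}$$

Each $z\in\mathcal H_j$ is then the orthogonal projection of some $y$ that is orthogonal to $u_1,\dots,u_{j-1}$. If the construction has not stopped,

$$z^\top B_jz=y^\top D_jy\ge\tfrac12\|z\|^2.$$

Also $B_j\preceq D_j\preceq\frac32I$. Thus $B_j$ has eigenvalues in $[\frac12,\frac32]$ on $\mathcal H_j$, and (12) gives

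$$1\le\sigma^2d/6\le s_j\le4\sigma^2d. \tag{15}$$

The matrix $B_j^\circ$ annihilates $x_j$. By the Cauchy–Schwarz inequality it is positive semidefinite with range $\mathcal H_{j+1}$. Since $u_j^\top x_j>0$, we have $\mathcal H_j=\operatorname{span}(u_j)\oplus\mathcal H_{j+1}$. This continues the induction, and it shows that

$$\sum_{i\le j}u_iu_i^\top/s_i\preceq D_j\preceq\tfrac32I. \tag{16}$$

*2) Drawing $u_j$.* Apply Lemma 1 to $\mathcal H_j$, $\mathcal Z_j$ and $\rho$. This gives $\mathcal H_j'$, of codimension at most $d/20$ in $\mathcal H_j$, a map $\mathcal E_j$, and its function $V_j(\cdot)$. We will ensure that $u_j\in\mathcal H_j'$ and

$$\|V_j(u_j)\|\le C\sigma^2\rho^2\ln d. \tag{17}$$

After step $j$, apply Lemma 3 to $B_j$ and $u_j$, obtaining $\mathcal K_j$ and $\Gamma_j$. By (15) and (17),

$$72\|V_j(u_j)\|/s_j\le C\rho^2\ln d/d\le Cd/\ln^3d\le d/20$$

for large $d$. Since $\dim\mathcal H_j\ge19d/20$, it follows that $\dim\mathcal K_j\ge17d/20-2$.

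Let $\mathcal U_1=\mathcal H_1'$ and $\Gamma_0=0$. For $j\ge2$, let

$$\mathcal U_j=\big\{w\in\mathcal K_{j-1}\cap\mathcal H_j':\ u_{j-1}w^\top+wu_{j-1}^\top-\Gamma_{j-1}(w)\perp\mathcal Z_j\big\}.$$

Orthogonality to $\mathcal Z_{j-1}$ already holds on $\mathcal K_{j-1}$, so the last condition imposes at most $d/20$ linear constraints. Hence $\dim\mathcal U_j\ge15d/20-2\ge d/2$.

Let $P_j$ be the orthogonal projector onto $\mathcal U_j$. Draw $u_j\sim\mathcal N(0,\sigma^2P_j)$, conditioned on (12), on (17), and on

$$\|\mathcal E_j(u_ju_j^\top-\sigma^2P_j)\|\le C\zeta,\qquad\|\Gamma_{j-1}(u_j)\|\le C\zeta. \tag{18}$$

For suitable constants, each of these four conditions fails with probability at most $1/8$:

- For (12), use chi-square concentration.
- For (17) and the first bound in (18), use (8) and Markov's inequality.
- For the second bound in (18), note that (9) and (17) at step $j-1$ give $\|\mathbb E\,\Gamma_{j-1}(u_j)^2\|\le C\zeta^2/\ln d$. Then use (3) and Markov's inequality.

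The conditioning event thus has probability at least $\frac12$, and it is invariant under $u_j\mapsto-u_j$. Conditioning therefore keeps the mean zero and at most doubles the expectation of a positive semidefinite function.

From here on we use only these four conditions and moments of degree at most four. By Carathéodory's theorem, we may replace the conditioned law by a finitely supported law on the same event with the same such moments. The construction is then a finite random tree, so no measurability of the algorithm is needed.

*3) Keeping earlier answers valid.* Put $\alpha_1=0$ and $\beta_1=1$. For $j\ge2$, put

$$\alpha_j=\gamma(1+1/s_{j-1})\le2,\qquad\beta_j=1+\gamma\alpha_j\le3.$$

Let $\Sigma_j=\mathbb E_{j-1}u_ju_j^\top\preceq2\sigma^2I$, and choose

$$E_j=\beta_j\Sigma_j+X_j,\qquad X_j=-\alpha_j\Gamma_{j-1}(u_j)+\beta_j\mathcal E_j(u_ju_j^\top-\Sigma_j).$$

All these matrices lie in $\mathrm{Sym}(\mathcal H_j)$. Expanding the definition of $A_j$, with $u_0=0$, gives

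$$\begin{aligned}A_j-A_{j-1}={}&-\alpha_j\big[u_{j-1}u_j^\top+u_ju_{j-1}^\top-\Gamma_{j-1}(u_j)\big]\\&+\beta_j\big[u_ju_j^\top-\Sigma_j-\mathcal E_j(u_ju_j^\top-\Sigma_j)\big].\end{aligned}$$

Both brackets are orthogonal to $\mathcal Z_j$. Therefore $A_j$ has unit diagonal and reproduces every earlier answer exactly.

*4) Completing all steps.* Set all increments to zero after a stop. The $X_j$ are martingale differences, and (18) gives $\|X_j\|\le C\zeta\le Ca/\ln d$.

Write $V_i=V_i(u_i)$. Centering decreases a matrix second moment, so (7), (9) and (17) give

$$\mathbb E_{j-1}X_j^2\preceq C\Big(\sigma^4\rho I+\sigma^2V_{j-1}+\frac{\zeta^2}{\ln d}\cdot\frac{u_{j-1}u_{j-1}^\top}{s_{j-1}}\Big), \tag{19}$$

where the last two terms are absent for $j=1$. Summed over $j$, the first term is at most $Ca^2/\ln^2d$ in norm. By (16), the same holds for the third.

For the middle term, (17) and (7) give

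$$0\preceq\sigma^2V_i\preceq rI\ \text{ with }\ r=\frac{Ca^2}{\ln^3d},\qquad\sum_i\mathbb E_{i-1}\sigma^2V_i\preceq8T\sigma^4\rho I\preceq\frac{8a^2}{\ln^2d}I.$$

The centered terms have norm at most $r$ and total conditional variance at most $8ra^2/\ln^2d$. Apply (4) with $t$ a large multiple of $a^2/\ln^2d$. With probability at least $3/4$, we get $\|\sum_i\sigma^2V_i\|\le Ca^2/\ln^2d$.

On this event, the sum of (19) has norm at most $Ca^2/\ln^2d$. A second application of (4), with $t=\frac14$, gives

$$\mathbb P\Big\{\max_j\Big\|\sum_{i\le j}X_i\Big\|\ge\frac14\Big\}\le\frac14+2d\exp\Big(-\frac{\ln d}{Ca}\Big)<1$$

when $a$ is small enough. Moreover, $\|\sum_{i\le j}\beta_i\Sigma_i\|\le6T\sigma^2\le\frac14$. By (13), with positive probability the construction never stops. Fix such an outcome and take $A=A_T$, $b=u_1$.

*5) The spectrum.* For $\theta\in\mathbb R^d$, let $p_i=u_i^\top\theta$ for $i\le T$, and let $p_{T+1}=0$. Then

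$$\theta^\top A\theta=\sum_{i\le T}\Big(1+\frac1{s_i}\Big)(p_i-\gamma p_{i+1})^2+\theta^\top B_T^\circ\theta,$$

$$\theta^\top D_T\theta=\sum_{i\le T}\frac{p_i^2}{s_i}+\theta^\top B_T^\circ\theta.$$

The vector $(p_i-\gamma p_{i+1})_i$ has norm between $(1-\gamma)\|p\|$ and $2\|p\|$. Together with (15) and $\frac12I\preceq D_T\preceq\frac32I$, this proves (11).

*6) The error.* For every $j\le T$,

$$b=\sum_{i<j}\gamma^{i-1}\delta_i+\gamma^{j-1}u_j.$$

By (14), the numbers $\delta_1^\top\theta,\dots,\delta_{j-1}^\top\theta,u_j^\top\theta$, together with the projection of $\theta$ onto $\mathcal H_{j+1}$, are coordinates on $\mathbb R^d$. The loss of $(A_j,b)$ separates in these coordinates. Its minimum is $-q_j/2$, where

$$q_j=\sum_{i\le j}\frac{\gamma^{2(i-1)}}{1+1/s_i}.$$

The appended measurement forces $\hat\theta^\top A\hat\theta=\hat\theta^\top A_{T/2}\hat\theta$. Hence $F(\hat\theta)\ge-q_{T/2}/2$, while $F^\star=-q_T/2$ and $F(0)=0$. Since $s_i\ge1$, the relative error is at least

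$$\frac{q_T-q_{T/2}}{q_T}\ge\frac12\cdot\frac{\gamma^T}{1+\gamma^T}\ge\frac{\gamma^T}4.\qquad∎$$

### E. Proof of Theorem 1(a)

Give all devices the same loss. It suffices to show that $cd\Phi/\ln^2d$ measurements are necessary.

At least $d$ measurements are always necessary. To see this, answer as if $A=\mu I$ and $b=0$. After fewer than $d$ measurements, some pair of nonzero vectors $\pm b$ is still consistent with the answers. For one of the two signs, $F(\hat\theta)\ge0$, so the relative error is at least one.

Let $T$ be the largest even integer not exceeding $c_1\Phi$, where $c_1\le a/6$ is a small universal constant. If $T<80\ln^2d$, the preceding bound proves the theorem. Otherwise $T\ge c_1\Phi/2$, and we set

$$\gamma=\varepsilon^{1/(2T)},\qquad h=\frac1{1-\gamma},\qquad\sigma^2=\min\Big\{\frac aT,\frac{6h^2}d\Big\}.$$

Since $T\le ad/6$, the hypotheses of Proposition 1 hold. Its error bound is $\sqrt\varepsilon/4>\varepsilon$.

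It remains to place the instance in the required class. From $h\le1+2T/\lambda$ we get $h^2\le2+8T^2/\lambda^2$. By (11), $A\succeq\mu'I$ with $\mu'=\sigma^2d/(12h^2)$. The definition of $\Phi$ gives $T^2\le c_1^2K\lambda^2$ and $T^3\le c_1^3d\kappa\lambda^2$. Therefore

$$\frac{\|A\|}{\mu'}\le576h^2\le1152+4608c_1^2K\le K,$$

$$\frac{A_{ii}}{\mu'}=\max\Big\{2,\frac{12h^2T}{ad}\Big\}\le4+\frac{96c_1^3\kappa}a\le\kappa,$$

provided $\kappa_0\ge2304$ and $c_1$ is small enough.

Multiplying the loss by $\mu/\mu'$ thus gives Assumptions 1–2. This factor is fixed in advance, so Proposition 1 applies to the correspondingly rescaled protocol. The protocol therefore needs more than $dT/(40\ln^2d)$ measurements, and it receives $k$ per round. ∎

## IV. Discussion

**Remark 1 (The choice of $k$).** Under Theorem 1, the best deterministic protocol spends between $cd\Phi/\ln^2d$ and $Cd\Phi$ uplink values, whatever $k$ is. In the worst case, deterministic selection saves at most a factor $O(\ln^2d)$ over sending whole gradients. Under ideal aggregation, random selection spends $O(d\sqrt{\kappa+kK/d}\,\lambda)$ values. This bound improves as $k$ decreases, down to about $k=d\kappa/K$.

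**Remark 2 (Randomness and antennas).** The hard instances have identical local losses, so Theorem 2(ii) applies to them. If $k\sigma_z^2=O(\bar PM\sigma_h^2)$, the gap in Corollary 1 persists when the randomized protocol has one antenna and the deterministic one has ideal aggregation.

**Remark 3 (Coordinate descent).** The case $k=1$ covers every deterministic method that accesses a quadratic through partial derivatives, with any update order and any update rule. The hard Hessians have equal diagonal entries, as in [7]. The theorem counts measurements and is not a lower bound on running time. A greedy rule that inspects the whole current gradient is charged $d$ measurements for doing so.

**Remark 4 (Scope).** The converse does not cover nonlinear processing at the devices, such as several local steps or device-side Top-$k$. It also does not directly cover finite $N$, where channel noise is itself a source of randomness. The hard loss depends on the protocol, so there is no conflict with the MNIST results in [6]. We do not claim that the randomized rate in Theorem 2 is optimal.

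## V. Conclusion

We determined, within a factor $O(\ln^2d)$, the worst-case round complexity of deterministic linear protocols for federated least squares under ideal aggregation. Sending whole gradients to conjugate gradient is nearly optimal among them, and random selection can be polynomially faster. Removing the logarithmic factor and treating several local steps on heterogeneous data remain open.
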